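\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Line fault diagnosis without a load model]{Line Fault Detection and Estimation in DC Microgrids without a Load Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a DC microgrid without line current sensors, line faults and loads disturb the same current balance. This paper separates them by using the fact that a load reacts only to the voltage of its own bus. We work in the averaged converter model, with known filter and line parameters, no saturation, and delay-free communication between neighbors. Each unit cancels the predicted current of its healthy lines and adds private random pulses to its voltage. The resulting distributed detector meets a prescribed false-alarm rate $\alpha$ for all causal local loads and all exogenous noise and actuator faults. Under a small-gain condition and a mean-square bound on the residuals, it detects ground and series faults with expected delay of order $\theta^{-2}\log(1/\alpha)$, where $\theta$ is the change in the transfer conductance of the line. For white current noise, small ground faults and $\alpha\to0$, the leading constant can be brought arbitrarily close to a lower bound that holds for every scheme with the same guarantee and voltage ripple. We also determine what can be identified. Two sets of resistive ground faults on a uniform line can be told apart if and only if two associated beaded strings have different spectra. For a single fault, a recursive estimator recovers $\theta$ at the parametric rate under similar gain and moment conditions. Finally, no scheme without randomization can give these detection guarantees.
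\end{abstract}

\maketitle

\section{Introduction}
DC microgrids supply a growing number of power-electronic loads, such as vehicle chargers and computing equipment. These loads are nonlinear, contain their own controllers, and can change within milliseconds. A high-resistance fault on a cable may draw no more current than one of them, so overcurrent protection does not respond to it. If line and load currents are not measured, a converter sees only their sum. A diagnosis scheme must then decide whether an unexplained current flows into a load or into a fault.

\subsection{Literature Review}
Model-based diagnosis removes an unknown input by constructing a residual that is insensitive to the direction in which the input acts~\cite{nyberg}. This also removes every fault that acts in the same direction. Signals with a common direction can still be separated if they vary slowly and their regressors are sufficiently excited~\cite{ploeg}.

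Our starting point is the work of Dong, Sadabadi, Mattsson and Teixeira~\cite{dong}, who identified this difficulty in DC microgrids with unmeasured line currents. They note that an arbitrarily varying power demand can reproduce any given fault current. They therefore assume piecewise-constant power loads, distinguish load steps from faults by the duration of a threshold violation, and estimate the fault current by regularized least squares. Their simulations show that a rapidly varying load can be reported as a fault. The first item of their future work is to treat more general loads, possibly by active signal injection.

Auxiliary signals for fault detection are usually designed from models of the healthy and faulty systems, including a description of the uncertainty~\cite{campbell,pirani,munster}. Converter probing has also been used to learn loads and topologies. There, the unmetered loads are constant during the experiment or fluctuate as zero-mean noise~\cite{bhela,cavraro}. Identification of the admittance matrix in~\cite{yuan} requires the net injection at every loaded bus to be measured.

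Random inputs allow much weaker assumptions. They give consistent estimates and finite-sample confidence sets under essentially arbitrary noise, provided that the noise is independent of the input~\cite{granichin,campi}. Private random excitation is also the basis of watermarking against sensor attacks~\cite{mo,kumar}. These results do not apply directly to loads. A probe travels through the healthy lines and changes the bus voltages, and the load currents then depend on the probe in an unknown way. The statistical idea closest to ours is the randomization test for interference~\cite{aronow,athey}, whose null hypothesis is that one unit is unaffected by the treatment of another. In a healthy microgrid this hypothesis is false.

\subsection{Main Contributions}
We make that hypothesis true by control. Each unit supplies, by feedforward, the current that its lines would draw if they were healthy. Power still flows through the lines, but no bus voltage carries information about the probe of another unit. A load sees only its own bus voltage, so it cannot correlate with that probe. A fault inside a line sees both end voltages, and it does correlate. Under Assumptions~\ref{as:local} and~\ref{as:model} below, this leads to the following results.
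\begin{itemize}
\item \textbf{A false-alarm bound for all local loads.} The bound requires no restriction on the size, gain, memory or time variation of the loads, and no noise distribution. It holds for a healthy line even when other lines are faulty, unless those lines form a path between its ends (Theorem~\ref{thm:fa}).
\item \textbf{Detection with an explicit delay.} Under a small-gain condition and a mean-square bound on the residuals, the scheme detects resistive ground faults, series faults, and a class of nonlinear time-varying ground faults. Arbitrarily small resistive faults are detected with a fixed probe amplitude and pulse length (Theorem~\ref{thm:delay}).
\item \textbf{An exact description of what is identifiable.} For resistive ground faults on a uniform line, the identifiable information is the spectrum of a beaded string. It fixes the number of faults and a sharp lower bound on the leakage, but no upper bound (Theorem~\ref{thm:ident}). For a single fault we give an estimator with mean-square error $O(1/N)$ after $N$ pulses, under gain and moment conditions (Theorem~\ref{thm:est}).
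\item \textbf{Matching limits.} Randomization is necessary (Proposition~\ref{prop:seed}). With white current noise of intensity $\sigma^2$ and root-mean-square voltage ripple $\mathcal E_0$, the optimal delay for small ground faults is asymptotically $2\sigma^2\theta^{-2}\mathcal E_0^{-2}\log(1/\alpha)$. This constant does not depend on the finite bounds on the size and gain of the loads (Theorem~\ref{thm:opt}).
\end{itemize}
Several tools are borrowed. Feedforward compensation of measured currents is standard in microgrid control~\cite{tucci}, and the open-loop line current estimator is the one used in~\cite{dong}. The stopping rule is Page's CUSUM~\cite{page} applied to a betting martingale, as in~\cite{shin}. The inverse theory of beaded strings is due to Stieltjes and Krein~\cite{gk,bss}.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:det} and~\ref{sec:est} treat detection and estimation, and Section~\ref{sec:lim} proves the limits. Section~\ref{sec:ex} evaluates the conditions on a benchmark, and Section~\ref{sec:con} concludes. Three longer proofs are in the Appendix.

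\textbf{Notation.} Probability and expectation are $\PP$ and $\E$. A transfer function also denotes its convolution operator with zero initial state, and $\|\cdot\|_{\mathcal H_\infty}$, $\|\cdot\|_{\mathcal H_2}$ are the usual system norms. On a time slot of length $h$ we write $\ip{f}{g}=h^{-1}\int f^\top g\,dt$, and $\|\cdot\|$ denotes the associated signal and operator norms. A signal $f$ has \emph{finite power} if $\int_0^T|f|^2dt=O(T)$.

\section{Model Description and Problem Statement}\label{sec:model}
We use the converter and line models of~\cite{dong}. There are $n$ distributed generation (DG) units, one at each bus, joined by resistive-inductive lines.

\subsection{DG Dynamics}
The bus voltage $V_i$ and filter current $I_{t,i}$ of unit $i$ satisfy
\begin{equation}\label{eq:dg}
\begin{aligned}
C_i\dot V_i&=I_{t,i}-\ell_i[V_i]-J_i+\delta_i,\\
L_{t,i}\dot I_{t,i}&=-V_i-R_{t,i}I_{t,i}+u_i+f_{a,i}.
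\end{aligned}
\end{equation}
Here $u_i$ is the control input, $\ell_i[V_i]$ is the load current, and $J_i$ is the total current leaving the bus through its lines. The last two are not measured. The signal $f_{a,i}$ collects additive actuator faults and input noise, and $\delta_i$ is current noise. Unit $i$ has a reference voltage $V_i^*$ and measurements $V_i^m$ and $I^m_{t,i}$, which contain additive noise.

All exogenous quantities are collected in one random element $\omega$. It contains the initial state, the noise, the actuator faults, and whatever drives the loads. Its distribution is arbitrary. The noise $\delta_i$ may be the derivative of any continuous path, such as white noise, and then \eqref{eq:dg} is read in integral form. The other signals are locally square integrable.

\subsection{Loads}
\begin{As}[Local loads]\label{as:local}
The current $\ell_i[V_i](t)$ depends only on $t$, on $\omega$, and on the restriction of $V_i$ to $[0,t]$.
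\end{As}
This allows switching, hysteresis, internal controllers, and demands that are correlated across buses. It excludes loads that receive measurements from other buses or read the messages of the DG units.

For detection we need more, since a stiff unmetered voltage source would absorb the probe. We say that the loads have \emph{gain at most $\bar g$} if
\begin{equation}\label{eq:gain}
\int_0^T\big|\ell_i[V]-\ell_i[V']\big|^2dt\le\bar g^2\int_0^T|V-V'|^2dt
\end{equation}
for all $i$, $\omega$, $T$ and all continuous $V,V'$. For example, consider the current-limited ZIP load $g(t)V+c(t)+P(t)/\max\{V,V_{\min}\}$. It has gain at most $\sup|g|+\sup|P|/V_{\min}^2$, however fast its coefficients vary.

\subsection{Power Line Dynamics}
The current from $i$ to $j$ in a healthy line $ij$ satisfies
\begin{equation}\label{eq:line}
L\dot I_{ij}=-RI_{ij}+V_i-V_j .
\end{equation}
The constants $R,L>0$ depend on the line, and we omit its index. A faulty line is any causal map from its two end voltages and $\omega$ to its two end currents. The detection results concern three types of faults. For ground faults the line is uniform, so a fraction $x$ of its length has resistance $xR$ and inductance $xL$.
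\begin{itemize}
\item[(G)] \emph{Resistive ground faults.} Conductances $g_1,\dots,g_m>0$ connect the points $0<x_1<\dots<x_m<1$ of the line to ground.
\item[(S)] \emph{Series fault.} The resistance increases from $R$ to $R'>R$.
\item[(N)] \emph{Nonlinear ground fault.} At one point $x\in(0,1)$, the current to ground is a function of time and of the voltage at that point. Its difference quotients in the voltage lie in $[g_-,g_+]$, with $g_->0$.
\end{itemize}
The pole-to-ground fault of~\cite{dong} corresponds to type (G) with $m=1$.

For type (G), put $\mathcal K(x,y)=\min\{x,y\}(1-\max\{x,y\})$ and $M_{lk}=\sqrt{g_lg_k}\,\mathcal K(x_l,x_k)$. The matrix $M$ is positive definite with simple eigenvalues. We call their reciprocals $\lambda_1<\dots<\lambda_m$ the \emph{spectrum} of the configuration. These are the squared natural frequencies of a unit string with fixed ends and beads of mass $g_l$ at $x_l$. Define
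\begin{equation}\label{eq:theta}
p(z)=\prod_{l=1}^m\Big(1+\frac z{\lambda_l}\Big),\qquad \theta=\frac1R\Big(1-\frac1{p(R)}\Big).
\end{equation}
Appendix~\ref{app:line} shows that $\theta$ is the loss of transfer conductance caused by the faults. For a single fault $g$ at $x$ it equals
\begin{equation}\label{eq:single}
\theta(g)=\Big(R+\frac1{g\,x(1-x)}\Big)^{-1}\le\frac g4 .
\end{equation}

\begin{As}[Known healthy network]\label{as:model}
The parameters of the filters and healthy lines are known, the inputs $u_i$ do not saturate, and neighboring units communicate without delay.
\end{As}
Assumptions~\ref{as:local} and~\ref{as:model} are in force throughout. Errors in the line parameters are discussed in Remark~\ref{rem:tol}.

\subsection{Problem Statement}
A \emph{scheme} consists of a random seed independent of $\omega$, a control law, and an alarm time $\tau$. The last two depend causally on the measurements and may use the seed. We consider only well-posed closed loops: for each value of the seed and of the exogenous signals, there is exactly one solution on every interval $[0,T]$, and it is measurable. Every scheme is required to be well posed for loads of finite gain. For the scheme below and faults (G), (S), (N), this follows by contraction on short intervals.

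A scheme has \emph{false-alarm rate at most $\alpha$} if $\PP[\tau\le t]\le\alpha t$ for all $t$ when the lines are healthy. We ask for this guarantee without knowing the loads. The problem is to determine which faults can then be detected, how quickly, and which of their parameters can be estimated.

\section{Detection of Line Faults}\label{sec:det}
\subsection{Design of the Compensator and the Probe}
Slot $k\ge1$ is the interval $[(k-1)h,kh]$. Let $\phi_k(t)=\sqrt{8/3}\,\sin^2(\pi t/h)$ on slot $k$, and $\phi_k=0$ elsewhere. Then $\|\phi_k\|=1$ and $\|\dot\phi_k\|=2\pi/(\sqrt3h)<4/h$. The seed consists of independent fair signs $w_{i,k}\in\{-1,1\}$. The probe of unit $i$ is
\[
\pi_i=\varepsilon_i\sum_{k\ge1}w_{i,k}\phi_k,\qquad\varepsilon_i\ge0 .
\]
Unit $i$ runs a copy of \eqref{eq:line}, driven by the measured voltages, for each of its lines. Let $\hat J_i$ be the sum of these currents and let $q_i=\hat J_i+C_i\dot\pi_i$. The control law is
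\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=K_{1,i}(V_i^m-\pi_i)+K_{2,i}(I^m_{t,i}-q_i)+K_{3,i}v_i+\pi_i+R_{t,i}q_i+L_{t,i}\dot q_i,\\
\dot v_i&=V_i^*+\pi_i-V_i^m .
\end{aligned}
\end{equation}
Without the terms in $\pi_i$ and $q_i$, this is the voltage controller of~\cite{dong}. The derivative of $\hat J_i$ is read from the right-hand side of \eqref{eq:line}, so no measurement is differentiated. The residual of slot $k$ is
\begin{equation}\label{eq:res}
r_{i,k}=\ip{\phi_k}{I^m_{t,i}-\hat J_i}+C_i\ip{\dot\phi_k}{V_i^m}-o_{i,k}.
\end{equation}
The offset $o_{i,k}$ is any function of the data from earlier slots. It may be zero, or a prediction of the load current.

\begin{Lem}[Compensated dynamics]\label{lem:dyn}
Let $d_i=\ell_i[V_i]+J_i-\hat J_i$ and
\[
Z_i(s)=\Big(C_is+\frac{(1-K_{1,i})s+K_{3,i}}{s(L_{t,i}s+R_{t,i}-K_{2,i})}\Big)^{-1}.
\]
Then
\begin{equation}\label{eq:io}
V_i=V_i^*+\pi_i-Z_id_i+\nu_i,\qquad r_{i,k}=\ip{\phi_k}{d_i}+n_{i,k}-o_{i,k},
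\end{equation}
where $\nu_i$ and $n_{i,k}$ depend only on $\omega$. The contribution of each healthy line to $d_i$ also depends only on $\omega$.
\end{Lem}
\begin{proof}
Put $\bar V=V_i-\pi_i$ and $\bar I=I_{t,i}-q_i$. Up to additive noise and actuator faults, \eqref{eq:dg} and \eqref{eq:ctrl} become
\[
C_i\dot{\bar V}=\bar I-d_i,\quad
L_{t,i}\dot{\bar I}=(K_{1,i}-1)\bar V+(K_{2,i}-R_{t,i})\bar I+K_{3,i}v_i,\quad
\dot v_i=V_i^*-\bar V .
\]
This gives the first identity. The second follows from \eqref{eq:dg} by integration by parts, since $\phi_k$ vanishes at the ends of the slot. For a healthy line, the difference between the current and its copy obeys \eqref{eq:line} driven by measurement noise alone.
\end{proof}

We take gains that stabilize the third-order system in this proof. Let $\bar Z=\max_i\|Z_i\|$, the norm being taken on one slot. There are two ways to make $\bar Z$ small. First, $Z_i$ is strictly proper, so $\bar Z=O(h)$ for fixed gains. Second, $\|Z_i\|\le\|Z_i\|_{\mathcal H_\infty}$, and placing all three poles at $-\Omega$ gives
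\begin{equation}\label{eq:high}
Z_i(s)=\frac{s(s+3\Omega)}{C_i(s+\Omega)^3},\qquad
\|Z_i\|_{\mathcal H_\infty}=O(\Omega^{-1}),\qquad\|Z_i\|^2_{\mathcal H_2}=O(\Omega^{-1}).
\end{equation}

\subsection{Design of the Detector}
To monitor line $ij$, unit $i$ receives $w_{j,k}$ from its neighbor after each slot. Given $\beta>0$ and $0<\alpha<1/h$, it computes
\begin{equation}\label{eq:cusum}
W_0=0,\qquad W_k=\max\{W_{k-1},0\}+\log\big(1+\tanh(\beta\,w_{j,k}\,r_{i,k})\big).
\end{equation}
The alarm time $\tau_{ij}$ is the end of the first slot with $W_k\ge\log(1/(\alpha h))$.

Let $\mathcal G_k$ be the $\sigma$-field generated by $\omega$, by all signs of the units other than $j$, and by $w_{j,1},\dots,w_{j,k}$. By causality $r_{i,k}$ is $\mathcal G_k$-measurable. Since $w_{j,k}$ takes two values, we can write
\begin{equation}\label{eq:split}
r_{i,k}=\bar r_k+w_{j,k}b_k
\end{equation}
with $\bar r_k$ and $b_k$ measurable with respect to $\mathcal G_{k-1}$. The whole analysis rests on the coefficient $b_k$.

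\begin{Thm}[False alarms under arbitrary local loads]\label{thm:fa}
Suppose that no path of faulty lines joins $i$ and $j$. Then, for all local loads and every distribution of $\omega$, we have $b_k=0$ for all $k$, and
\[
\PP[\tau_{ij}\le t]\le\alpha t\qquad\text{for all }t\ge0 .
\]
\end{Thm}
\begin{proof}
Let $\mathcal A$ consist of $i$ and the buses joined to it by paths of faulty lines. Then $j\notin\mathcal A$, and every line leaving $\mathcal A$ is healthy. Fix $\omega$. By Lemma~\ref{lem:dyn} and Assumption~\ref{as:local}, the equations for the voltages in $\mathcal A$ involve only the voltages and probes in $\mathcal A$. The same holds for the complement of $\mathcal A$.

Take two sign sequences that differ only at unit $j$. Combine the first solution on $\mathcal A$ with the second solution on the complement. The result solves the equations for the second sequence. By uniqueness, the two solutions agree on $\mathcal A$. Hence $d_i$ does not depend on the signs of unit $j$. The offset $o_{i,k}$ does not depend on $w_{j,k}$, so $b_k=0$.

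It follows that the factor $1+\tanh(\beta w_{j,k}r_{i,k})=1+w_{j,k}\tanh(\beta\bar r_k)$ is positive and has conditional mean one given $\mathcal G_{k-1}$. The running product of these factors from any fixed starting slot is a nonnegative martingale. By the maximal inequality, it ever reaches $1/(\alpha h)$ with probability at most $\alpha h$. An alarm by time $t$ requires this for one of at most $t/h$ starting slots.
\end{proof}

In a radial network the hypothesis says only that line $ij$ is healthy. The bound then holds for each healthy line, whatever happens on the others.

\subsection{Detection Delay}
Fix a slot $k$ that starts after the faults have appeared. Consider the two solutions that have $w_{j,k}=1$ and $w_{j,k}=-1$ and share all other data. Let $\Delta$ denote half of their difference. It vanishes before the slot, and $b_k=\ip{\phi_k}{\Delta d_i}$.

\begin{Lem}[Fault signatures]\label{lem:sig}
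A faulty line $ij$ of type \textup{(G)}, \textup{(S)} or \textup{(N)} contributes $F\Delta V$ to $\Delta(J-\hat J)$. Here $F$ is a $2\times2$ linear operator on the slot, indexed by $i$ and $j$, with
\[
\|F\|\le G,\qquad\|F_{ij}\|\le\theta_+,\qquad\ip{\phi_k}{F_{ij}\phi_k}\ge\theta_- .
\]
The constants are as follows.
\[
\begin{array}{c|ccc}
 &G&\theta_+&\theta_-\\ \hline
\textup{(G)}&\sum_lg_l&\theta&\theta\,(1-LG/h)\\
\textup{(S)}&2\theta_+&1/R-1/R'&\theta_+\,(1-8L/(Rh))\\
\textup{(N)}&g_+&\theta(g_+)&\theta(g_-)\,(1-LG/h)
\end{array}
\]
For type \textup{(G)}, $F$ is a stable symmetric transfer matrix. With $z=R+Ls$,
\begin{equation}\label{eq:cross}
F_{ij}=\frac1z\Big(1-\frac1{p(z)}\Big),\qquad\|F_{ij}\|_{\mathcal H_\infty}=\theta,\qquad\|F\|_{\mathcal H_\infty}\le G .
\end{equation}
\end{Lem}
\begin{proof}
See Appendix~\ref{app:line}.
\end{proof}

Once a line is faulty, the probe of unit $j$ reaches $V_i$ and the load at $i$ can react to it. The next lemma shows that this reaction is proportional to the fault. A load of fixed gain therefore cannot hide a small fault.

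\begin{Lem}[Response to the neighbor's probe]\label{lem:drift}
Let the loads have gain at most $\bar g$. Suppose that $\Delta(J-\hat J)=F\Delta V$ on the slot, for an $n\times n$ linear operator with $\|F\|\le G$. Suppose also that some set $\mathcal A$ contains $i$ but not $j$, and that $F_{ij}$ is the only possibly nonzero entry with row in $\mathcal A$ and column outside $\mathcal A$. If
\begin{equation}\label{eq:rho}
\rho:=\bar Z(\bar g+G)<1,\qquad\eta:=(1-\rho)^{-2}-1,
\end{equation}
then $\big|b_k-\varepsilon_j\ip{\phi_k}{F_{ij}\phi_k}\big|\le\varepsilon_j\,\eta\,\|F_{ij}\|$.
\end{Lem}
\begin{proof}
Let $e_j$ be the $j$-th unit vector. By \eqref{eq:io}, $\Delta V=\varepsilon_j\phi_ke_j-Z\Delta d$ with $Z=\operatorname{diag}(Z_l)$. By \eqref{eq:gain}, $\|\Delta d\|\le(\bar g+G)\|\Delta V\|$. Therefore
\[
\|\Delta V\|\le\frac{\varepsilon_j}{1-\rho},\qquad\|\Delta V_j-\varepsilon_j\phi_k\|\le\frac{\varepsilon_j\rho}{1-\rho}.
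\]
On $\mathcal A$ we have $\Delta V_{\mathcal A}=-Z\Delta d_{\mathcal A}$ and $\Delta d_{\mathcal A}=e_iF_{ij}\Delta V_j+F_{\mathcal A\mathcal A}\Delta V_{\mathcal A}+\Delta\ell_{\mathcal A}$. The last two terms together have norm at most $\rho\|\Delta d_{\mathcal A}\|$. Hence
\[
\|\Delta d_i-F_{ij}\Delta V_j\|\le\frac\rho{1-\rho}\|F_{ij}\Delta V_j\|\le\frac{\varepsilon_j\rho}{(1-\rho)^2}\|F_{ij}\| .
\]
Since $\rho/(1-\rho)+\rho/(1-\rho)^2=\eta$, we obtain $\|\Delta d_i-\varepsilon_jF_{ij}\phi_k\|\le\varepsilon_j\eta\|F_{ij}\|$. Take the inner product with $\phi_k$.
\end{proof}

\begin{Thm}[Detection delay]\label{thm:delay}
Suppose that all faults are of type \textup{(G)}, \textup{(S)} or \textup{(N)} and have appeared by the end of slot $k_0\ge0$. Let line $ij$ be faulty and lie on no cycle of faulty lines. Let $\theta_\pm$ be its constants from Lemma~\ref{lem:sig}, and let $G$ be the sum of the constants $G$ of all faulty lines. Assume that the loads have gain at most $\bar g$, that \eqref{eq:rho} holds, and that
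\[
0<b\le\varepsilon_j(\theta_--\eta\,\theta_+).
\]
Assume also that there are constants $S>0$ and $N_0\ge0$ with
\begin{equation}\label{eq:moment}
\E\sum_{k=k_0+1}^{k_0+N}r_{i,k}^2\le S^2(\E N+N_0)
\end{equation}
whenever $k_0+N$ is a bounded stopping time of the observed data and $N\ge0$. If $0<\beta\le b/S^2$, then
\begin{equation}\label{eq:delay}
\E\big[\max\{\tau_{ij}-k_0h,\,0\}\big]\le hN_0+\frac{2h}{\beta b}\log\frac2{\alpha h}.
\end{equation}
\end{Thm}
\begin{proof}
Let $\mathcal A$ consist of $i$ and the buses joined to it by paths of faulty lines other than $ij$. Then $j\notin\mathcal A$, and Lemmas~\ref{lem:sig} and~\ref{lem:drift} give $b_k\ge b$ for $k>k_0$.

Let $N$ be the number of slots after $k_0$ up to the alarm, truncated at a fixed integer. For real $y$,
\begin{equation}\label{eq:tanh}
y-\tfrac12y^2\le y-\log\cosh y=\log(1+\tanh y)\le\log2 .
\end{equation}
The sum of the $N$ increments in \eqref{eq:cusum} is at most $\log(2/(\alpha h))$, because the threshold was not reached before the last of them. By \eqref{eq:split}, $w_{j,k}r_{i,k}=b_k+w_{j,k}\bar r_k$. The event $\{k\le k_0+N\}$ belongs to $\mathcal G_{k-1}$, so the terms $w_{j,k}\bar r_k$ contribute zero in expectation. Using \eqref{eq:tanh}, \eqref{eq:moment} and $\beta S^2\le b$,
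\[
\log\frac2{\alpha h}\ge\beta b\,\E N-\frac{\beta^2S^2}2(\E N+N_0)\ge\frac{\beta b}2(\E N-N_0).
\]
Remove the truncation by monotone convergence.
\end{proof}

Condition \eqref{eq:moment} holds with $N_0=0$ if the conditional second moment of each residual, given the earlier data, is at most $S^2$. For a fault of type (G) with $\eta+LG/h<1$, the best choice of $b$ and $\beta$ turns the second term of \eqref{eq:delay} into
\[
\frac{2hS^2}{(1-\eta-LG/h)^2\,\varepsilon_j^2\,\theta^2}\,\log\frac2{\alpha h}.
\]

\begin{Rem}[Selection of $\beta$]
Theorem~\ref{thm:fa} holds for every $\beta$. If $b$ and $S$ are unknown, one can run \eqref{eq:cusum} for several values of $\beta$ and divide the rate $\alpha$ among them. This changes only the logarithm in \eqref{eq:delay}.
\end{Rem}

\begin{Rem}[Errors in the line parameters]\label{rem:tol}
Suppose that the network is radial and that the line parameters are known only approximately. The resulting mismatch is an operator $F$ as in Lemma~\ref{lem:drift}. If $\|F_{ij}\|\le\theta_0$, the loads have gain at most $\bar g$, and \eqref{eq:rho} holds, then $|b_k|\le b_0:=\varepsilon_j(1+\eta)\theta_0$. Replace $w_{j,k}r_{i,k}$ by $w_{j,k}r_{i,k}-b_0$ in \eqref{eq:cusum}. Each factor is then at most $1+w_{j,k}\tanh(\beta\bar r_k)$, so the false-alarm bound is retained for these loads.
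\end{Rem}

\section{Estimation of Ground Faults}\label{sec:est}
In this section, line $ij$ carries faults of type (G) from time zero, and the other lines are healthy.

\subsection{Identifiable Quantities}
Let $\mathcal C_0$ and $\mathcal C_1$ be two fault configurations, either of which may be empty. We say that $\mathcal C_1$ \emph{can be told from} $\mathcal C_0$ if, for all $\bar g<\infty$ and $\alpha_0\in(0,1)$, some scheme has both of the following properties.
\begin{enumerate}
\item Under $\mathcal C_0$, $\PP[\tau<\infty]\le\alpha_0$ for all local loads and every distribution of $\omega$.
\item Under $\mathcal C_1$, $\PP[\tau<\infty]=1$ whenever the loads have gain at most $\bar g$ and the noise, the actuator faults and the currents $\ell_l[0]$ have finite power almost surely.
\end{enumerate}
Let $\Gamma$ denote the \emph{leakage conductance} of a configuration. It is the steady current to ground per volt when both ends of the line are at the same voltage.

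\begin{Thm}[Identifiability]\label{thm:ident}
The configuration $\mathcal C_1$ can be told from $\mathcal C_0$ if and only if their spectra differ. The leakage conductances of the configurations with spectrum $\lambda_1<\dots<\lambda_m$, $m\ge1$, fill the interval $[\Gamma_{\min},\infty)$, where
\begin{equation}\label{eq:gamma}
\Gamma_{\min}=\sum_{l\ \mathrm{odd}}\frac4{\lambda_l(\lambda_l+R)\,p'(-\lambda_l)} .
\end{equation}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

In particular, every nonempty configuration can be told from the healthy line, whatever its size. Configurations with different numbers of faults can also be told apart. For one fault, the spectrum is equivalent to $\theta$, and $\Gamma=\theta/(x(1-x))\ge4\theta$. The fault current, which is the quantity estimated in~\cite{dong}, can thus be bounded from below without a load model. An upper bound needs further information, such as the location of the fault or a numerical bound on the load gain under both hypotheses.

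\subsection{Design of the Estimator}
By Lemma~\ref{lem:drift}, averaging $w_{j,k}r_{i,k}/\varepsilon_j$ estimates $\theta$ up to a relative bias that depends on the loads. The bias is removed by adjusting the compensator until the correlation vanishes, as in balancing a bridge.

Consider a single fault with $g\le G$ and $\theta\in[\theta_1,G/4]$, where $\theta_1>0$. During slot $k$, unit $i$ adds to $\hat J_i$ the signal $\xi$ given by $L\dot\xi=-\xi/\hat\theta_k+V_j^m-V_j^*$. It then applies the Robbins--Monro update~\cite{rm}
\begin{equation}\label{eq:rm}
\hat\theta_{k+1}=\Pi\Big(\hat\theta_k+\frac{w_{j,k}\,r_{i,k}}{\kappa\,\varepsilon_j\,k}\Big).
\end{equation}
Here $\Pi$ is the projection onto $[\theta_1,G/4]$, the initial value $\hat\theta_1$ lies in this interval, and $\varepsilon_j>0$.

\begin{Thm}[Estimation error]\label{thm:est}
Let the loads have gain at most $\bar g$. Suppose that \eqref{eq:rho} holds with $2G$ in place of $G$, and that $\kappa:=1-\eta-2LG/h>0$ for the corresponding $\eta$. If $\E r_{i,k}^2\le S^2$ for all $k$, then
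\[
\E\big[(\hat\theta_{N+1}-\theta)^2\big]\le\frac{S^2}{\kappa^2\varepsilon_j^2N}\qquad\text{for all }N\ge1 .
\]
\end{Thm}
\begin{proof}
For one fault, \eqref{eq:cross} equals $\theta/(1+L\theta s)$. With the added signal $\xi$, the $(i,j)$ entry of the mismatch in slot $k$ is
\[
\frac\theta{1+L\theta s}-\frac{\hat\theta_k}{1+L\hat\theta_ks}=\frac{\theta-\hat\theta_k}{(1+L\theta s)(1+L\hat\theta_ks)},
\]
and the whole mismatch has norm at most $2G$. The impulse response of this entry is $\theta-\hat\theta_k$ times a probability density with mean at most $LG/2$. Lemma~\ref{lem:drift} with $\mathcal A=\{i\}$ and inequality \eqref{eq:kernel} in Appendix~\ref{app:line} give
\[
(\theta-\hat\theta_k)\,b_k\ge\kappa\,\varepsilon_j(\theta-\hat\theta_k)^2 .
\]
Put $E_k=\E[(\hat\theta_k-\theta)^2]$ and $c=S^2/(\kappa\varepsilon_j)^2$. The projection does not increase the error, and $\hat\theta_k$ is $\mathcal G_{k-1}$-measurable. Expanding the square in \eqref{eq:rm} therefore gives $E_{k+1}\le(1-2/k)E_k+c/k^2$. Thus $E_2\le c$. If $k\ge2$ and $E_k\le c/(k-1)$, then $E_{k+1}\le c\,(k^2-k-1)/(k^2(k-1))\le c/k$.
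\end{proof}

\section{Fundamental Limits}\label{sec:lim}
The limits in this section apply to all schemes, including centralized and nonlinear ones.

\subsection{Necessity of Randomization}
The observation in~\cite{dong} that a load can reproduce any fault current concerns one trajectory at a time. The next statement shows how far it extends.

\begin{Prop}[Size of the seed]\label{prop:seed}
Let the seed of a scheme take at most $Q$ values, and fix $t$. Suppose that, with healthy lines, $\PP[\tau\le t]\le\alpha_0$ for all loads of finite gain and every distribution of $\omega$. Then $\PP[\tau\le t]\le Q\alpha_0$ for every line fault and all loads of finite gain.
\end{Prop}
\begin{proof}
Fix a faulty network and a value $\varsigma$ of the seed. Let $f_l^\varsigma(t,\omega)$ be the line current leaving bus $l$ for this seed, minus the current that healthy lines would carry under the same voltages. Now take healthy lines and the loads $\ell_l+f_l^\varsigma$. These loads are local and have the same gain as before. When the seed equals $\varsigma$, both networks produce the same measurements. Hence $\PP[\tau\le t,\ \text{seed}=\varsigma]\le\alpha_0$ in the faulty network. Sum over $\varsigma$.
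\end{proof}

The case $Q=1$ covers passive monitoring and all deterministic test signals, adaptive or not. For these, the detection probability never exceeds the worst-case false-alarm probability. The imitating load may be correlated with the noise, which Theorem~\ref{thm:fa} allows.

The proof also limits the class of faults. If a fault is an exogenous signal added to \eqref{eq:line}, as in the incipient faults of~\cite{dong}, then $f^\varsigma$ does not depend on $\varsigma$. No scheme can detect such a fault without restricting the loads.

\subsection{Optimal Delay}
Let $\delta_l=\sigma\dot B_l$, with independent standard Brownian motions $B_l$. Suppose that there is no other noise and no actuator fault, and that the loads and the initial state are deterministic. Line $ij$ carries faults of type (G) from time zero, and the other lines are healthy. Put $\tilde V_l=V_l-V_l^*$. The \emph{delay} $D$ and the \emph{ripple} $\mathcal E$ of a scheme are defined by
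\[
D=\E\tau,\qquad\mathcal E^2=\frac1D\,\E\int_0^\tau\big(\tilde V_i^2+\tilde V_j^2\big)\,dt .
\]

\begin{Thm}[Optimal delay for small ground faults]\label{thm:opt}
In this setting the following hold.
\begin{enumerate}
\item[(i)] Let a scheme have false-alarm rate at most $\alpha$ for all deterministic loads of finite gain. For every fault and all loads of finite gain with $0<D<\infty$,
\begin{equation}\label{eq:lower}
D\,\mathcal E^2\ge\frac{2\sigma^2}{\theta^2}\log\frac1{e\alpha D}.
\end{equation}
In particular, $\mathcal E\le\mathcal E_0$ implies $D\ge(1-o(1))\dfrac{2\sigma^2}{\theta^2\mathcal E_0^2}\log\dfrac1\alpha$ as $\alpha\to0$.
\item[(ii)] Let $\bar g,\Lambda,\mathcal E_0,\gamma>0$. There are gains, a slot length, probe amplitudes and a number $G_0>0$ with the following property. Take any fault with $\sum_lg_l\le G_0$, and any loads with gain at most $\bar g$ and $|\ell_l[V_l^*]|\le\Lambda$. For a value of $\beta$ proportional to $\theta$ and all sufficiently small $\alpha$, the scheme \eqref{eq:ctrl}, \eqref{eq:cusum} satisfies
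\[
\mathcal E\le\mathcal E_0,\qquad D\le(1+\gamma)\frac{2\sigma^2}{\theta^2\mathcal E_0^2}\log\frac1\alpha .
\]
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The proof of (i) uses just one healthy alternative, in which each of the two loads is changed by a linear time-invariant filter and a deterministic current. The scheme in (ii) is protected against all local loads by Theorem~\ref{thm:fa}. To leading order, this wider protection costs no delay. The theorem constrains voltage ripple only, and the design in (ii) may need high gains and short slots.

\section{Benchmark Example}\label{sec:ex}
We evaluate the conditions for the three-unit network of~\cite{dong} with its original gains. These are evaluations of the formulas, not simulations. The norms $\|Z_i\|_{\mathcal H_\infty}$ are approximately $0.44$, $0.53$ and $0.68$ ohm, so $\bar Z\le0.7$ ohm for every slot length. Power loads of at most $150$ W with $V_{\min}=45$ V have gain at most $0.0741$ S, for any demand profile. Take $h=1$ ms and ground faults with $G\le0.05$ S. Then $\rho<0.087$ and $\eta<0.2$, and Theorem~\ref{thm:delay} allows $b=0.79\,\varepsilon_j\theta$. No retuning of the gains is needed.

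The example also shows the main practical cost. A $20$ ohm fault at the middle of the $0.05$ ohm line draws about $115$ W, which is comparable to the loads. It has $\theta\approx0.0125$ S, or about $0.06\%$ of the conductance of the line. The line must be calibrated more accurately than this for Remark~\ref{rem:tol} to be useful. Some sensitivity of this kind is unavoidable: as Appendix~\ref{app:ident} shows, unrestricted loads can imitate everything except the transfer admittance.

\section{Conclusions}\label{sec:con}
Line faults can be separated from loads without a load model, because loads are local and faults inside a line are not. Compensation of the healthy lines, combined with private random probing, turns this difference into a test with a guaranteed false-alarm rate. We determined what can be identified about resistive ground faults, and the optimal delay for small faults in white noise. Converter saturation, communication delays and loaded buses without a DG unit lie outside these results. Each of them can let a probe reach a remote load through a healthy network, and the best guarantee in those cases remains open.

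\appendix
\section{}\label{app:line}
\begin{proof}[Proof of Lemma~\ref{lem:sig}]
Let $H$ be convolution with a probability density $f$ on $[0,\infty)$ with mean $\bar t$. Then $\|H\|\le1$ by Young's inequality. Also $\ip{\phi_k}{\phi_k(\cdot-t)}\ge1-t\|\dot\phi_k\|\ge1-4t/h$. Integrating against $f$ gives
\begin{equation}\label{eq:kernel}
\ip{\phi_k}{H\phi_k}\ge1-4\bar t/h .
\end{equation}

\emph{Type \textup{(G)}.} The differences start from zero state, so we use Laplace transforms with $z=R+Ls$. The voltage $\upsilon(x)$ along the line is piecewise linear, and the current is $-\upsilon'(x)/z$. At $x_l$ the slope jumps by $z\iota_l$, where $\iota_l=g_l\upsilon(x_l)$ is the current to ground. Thus
\begin{equation}\label{eq:profile}
\upsilon(x)=(1-x)V_i+xV_j-z\sum_l\mathcal K(x,x_l)\iota_l .
\end{equation}
The end currents exceed those of the healthy line by $\sum_l(1-x_l)\iota_l$ and $\sum_lx_l\iota_l$. Let $U$ be the $m\times2$ matrix with rows $\sqrt{g_l}\,(1-x_l,\,x_l)$. Eliminating $\iota$ gives
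\begin{equation}\label{eq:modal}
F=U^\top(\mathbf I+zM)^{-1}U=\sum_{l=1}^m\frac{\lambda_l}{\lambda_l+z}\,c_lc_l^\top,\qquad c_l=U^\top y_l,
\end{equation}
where the $y_l$ are orthonormal eigenvectors of $M$. Hence $\|F\|_{\mathcal H_\infty}\le\sum_l|c_l|^2=\operatorname{tr}(U^\top U)\le G$.

To find $F_{ij}$, set $\upsilon(0)=0$ and $\upsilon'(0)=1$. The jump conditions make $\upsilon(1)$ a polynomial of degree $m$ in $z$ with value one at $z=0$. By \eqref{eq:profile}, it vanishes exactly when $\mathbf I+zM$ is singular. A profile with $\upsilon(0)=0$ is unique up to a factor, so the eigenvalues of $M$ are simple and the polynomial is $p$. The current entering at $i$ is $-1/z$. The transfer admittance is therefore $-1/(zp(z))$, compared with $-1/z$ for the healthy line. This proves the formula in \eqref{eq:cross}. By telescoping,
\[
F_{ij}=\sum_{l=1}^m\frac1{\lambda_l+z}\prod_{k<l}\frac{\lambda_k}{\lambda_k+z}.
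\]
Each term is a convolution of positive exponentials, with mean time at most $\sum_lL/(\lambda_l+R)\le L\operatorname{tr}M\le LG/4$. So $F_{ij}$ is $\theta$ times convolution with a probability density of mean at most $LG/4$. Its $\mathcal H_\infty$ norm is $\theta$, and \eqref{eq:kernel} gives $\theta_-$.

\emph{Type \textup{(S)}.} Here $F_{ij}=F_{ji}=-F_{ii}=-F_{jj}=(R'-R)/((R+Ls)(R'+Ls))$. This is $\theta_+$ times convolution with a probability density of mean at most $2L/R$. Apply \eqref{eq:kernel}.

\emph{Type \textup{(N)}.} The two solutions satisfy $\Delta\iota(t)=g(t)\Delta\upsilon(x,t)$ for a measurable function $g$ with values in $[g_-,g_+]$. By \eqref{eq:profile},
\[
x(1-x)\big(L\,\Delta\dot\iota+\Delta\iota/\theta(g(t))\big)=(1-x)\Delta V_i+x\Delta V_j .
\]
This defines a linear operator $F$, whose entry $F_{ij}$ has the kernel
\[
\frac1L\exp\Big(-\int_{t'}^t\frac{dt''}{L\,\theta(g(t''))}\Big),\qquad t'\le t .
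\]
The other entries are constant positive multiples of $F_{ij}$. Each kernel lies between those of the resistive faults $g_-$ and $g_+$. Since $\phi_k\ge0$, the bounds follow from type (G).
\end{proof}

\section{}\label{app:ident}
\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $Y^0$ and $Y^1$ be the admittance matrices of the line in the two configurations, and put $F=Y^1-Y^0$. They are stable and strictly proper. By \eqref{eq:cross}, $F_{ij}=0$ if and only if the spectra agree.

\emph{Equal spectra.} The matrix $F$ is diagonal. Take any loads under $\mathcal C_1$. Under $\mathcal C_0$, add to the load at each end $l\in\{i,j\}$ the current $F_{ll}V_l$ and the difference of the free responses of the two lines. These loads are local, and \eqref{eq:dg} is the same in both cases. Every scheme then has the same alarm time in both cases, so properties (1) and (2) cannot both hold.

\emph{Different spectra.} Use \eqref{eq:ctrl} with any $\varepsilon_j>0$ and zero offsets, but compute the contribution of line $ij$ to $\hat J$ from $Y^0$. Under $\mathcal C_0$, the contribution of this line to $d$ depends only on $\omega$. The proof of Theorem~\ref{thm:fa} gives $b_k=0$.

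Under $\mathcal C_1$ the mismatch is $F$. By \eqref{eq:high}, choose gains such that
\begin{equation}\label{eq:sg}
\max_l\|Z_l\|_{\mathcal H_\infty}\,(\bar g+\|F\|_{\mathcal H_\infty})<1 .
\end{equation}
The impulse response of $F_{ij}$ is analytic and not identically zero. Near zero it equals $c\,t^{\mu}(1+O(t))$, with $c\ne0$ and an integer $\mu\ge0$. Since $\phi_k\ge0$, rescaling time gives, as $h\to0$,
\[
\|F_{ij}\|=O(h^{\mu+1}),\qquad\ip{\phi_k}{F_{ij}\phi_k}=c\,c_\mu h^{\mu+1}(1+O(h)),\qquad c_\mu>0 .
\]
Also $\eta=O(h)$. Fix $h$ small. By Lemma~\ref{lem:drift}, the $b_k$ are bounded, have the sign of $c$, and satisfy $|b_k|\ge b>0$. Replacing $r$ by $-r$ if necessary, assume $c>0$. Raise the alarm when
\[
\mathcal M_N=\sum_{l\ge1}2^{-l}\prod_{k\le N}\big(1+\tanh(2^{-l}w_{j,k}r_{i,k})\big)
\]
first reaches $1/\alpha_0$. Under $\mathcal C_0$ this is a nonnegative martingale with mean one, which gives (1).

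Under $\mathcal C_1$, the small-gain inequality \eqref{eq:sg} and \eqref{eq:io} show that $V$ and $d$ have finite power. Hence $\sum_{k\le N}r_{i,k}^2=O(N)$ almost surely, and the same holds for $\bar r_k$. It follows that $\sum_k\bar r_k^2/k^2<\infty$. Conditionally on $\mathcal G_0$, the martingale $\sum_kw_{j,k}\bar r_k/k$ therefore converges. By Kronecker's lemma, $\sum_{k\le N}w_{j,k}r_{i,k}\ge bN-o(N)$. By \eqref{eq:tanh}, the $l$-th product in $\mathcal M_N$ tends to infinity for all sufficiently large $l$. This gives (2).

\emph{Leakage.} Let $\psi_l$ be the piecewise linear eigenfunction of the string for $\lambda_l$, normalized so that $\sqrt{g_k}\,\psi_l(x_k)$ is the $k$-th entry of $y_l$. Then $\psi_l(x)=\lambda_l\sum_k\mathcal K(x,x_k)g_k\psi_l(x_k)$. Differentiating at zero shows that the first entry of $c_l$ is $c_{l,1}=\psi_l'(0)/\lambda_l$.

We use the inverse theorem of Stieltjes and Krein~\cite{gk,bss}. It states that for any $0<\lambda_1<\dots<\lambda_m$ and any positive numbers $a_1,\dots,a_m$, exactly one unit string with fixed ends and $m$ beads has these eigenvalues and $\psi_l'(0)^2=a_l$. So, for a fixed spectrum, the numbers $c_{l,1}^2$ range independently over $(0,\infty)$.

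Comparing residues at $z=-\lambda_l$ in \eqref{eq:cross} and \eqref{eq:modal} gives
\[
c_{l,1}c_{l,2}=\frac1{\lambda_l^2\,p'(-\lambda_l)},
\]
which has sign $(-1)^{l-1}$. The sum of the entries of \eqref{eq:modal} at $s=0$ is
\[
\Gamma=\sum_l\frac{\lambda_l}{\lambda_l+R}\,(c_{l,1}+c_{l,2})^2 .
\]
With the product $c_{l,1}c_{l,2}$ fixed, the square ranges over $[4c_{l,1}c_{l,2},\infty)$ for odd $l$ and over $[0,\infty)$ for even $l$. This proves \eqref{eq:gamma}. The last step parallels Krein's result that the symmetric string has the least mass for a given spectrum~\cite{gk}.
\end{proof}

\section{}\label{app:opt}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) We use a change of measure, as is usual for lower bounds in sequential detection~\cite{lai}. Let $F$ be the transfer matrix \eqref{eq:modal}. The faulty line draws from bus $i$ the extra current
\[
F_{ii}V_i+F_{ij}V_j^*+f_i^0+F_{ij}\tilde V_j,
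\]
where $f_i^0$ is a deterministic free response. Consider healthy lines, and add the first three terms to the load at $i$. Do the same at $j$. The new loads are deterministic, local, and of finite gain. In this healthy network, the alarm time is a nonanticipating function $\mathcal T(\varsigma,B)$ of the seed and the noise path. The false-alarm bound gives
\begin{equation}\label{eq:laplace}
\E\,e^{-\mathcal T(\varsigma,B)/D}=\int_0^\infty\PP[\mathcal T\le t]\,\frac{e^{-t/D}}D\,dt\le\alpha D .
\end{equation}

In the faulty network define the adapted process $\chi$ by
\[
\chi_i=-\sigma^{-1}(F_{ij}\tilde V_j)\mathbf 1_{[0,\tau]},\qquad\chi_j=-\sigma^{-1}(F_{ij}\tilde V_i)\mathbf 1_{[0,\tau]},
\]
with all other entries zero. Up to time $\tau$, the faulty trajectory solves the healthy equations with noise path $B+\int\chi$. Hence $\tau=\mathcal T(\varsigma,B+\int\chi)$. By causality and \eqref{eq:cross}, $\E\int|\chi|^2dt\le\theta^2D\mathcal E^2/\sigma^2$. We may assume that this is finite.

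For an adapted drift $\chi$, the relative entropy of the law of $B+\int\chi$ with respect to Wiener measure is at most $\frac12\E\int|\chi|^2dt$; see~\cite{lehec}. With the Gibbs variational inequality, this gives, for every measurable $\Phi\ge0$,
\[
-\log\E\,e^{-\Phi(B)}\le\E\Big[\Phi\Big(B+\int\chi\Big)+\frac12\int|\chi|^2dt\Big].
\]
Apply this with $\Phi=\mathcal T(\varsigma,\cdot)/D$ for each seed, and average using Jensen's inequality. By \eqref{eq:laplace},
\[
\log\frac1{\alpha D}\le1+\frac{\theta^2D\mathcal E^2}{2\sigma^2},
\]
which is \eqref{eq:lower}. For the asymptotic statement it suffices to consider $D=O(\log(1/\alpha))$, and then $\log(1/(e\alpha D))\ge(1-o(1))\log(1/\alpha)$.

(ii) Choose $\varkappa>1$ with $\varkappa^8<1+\gamma$. Let only unit $j$ probe, with $\varepsilon_j=\varepsilon=\mathcal E_0/\varkappa^2$, and use zero offsets. We require $G_0\le1$. In what follows, vectors have the two entries $i$ and $j$. The letter $c$ denotes constants that do not depend on $\alpha$, on the stopping time, or on the loads in the given class.

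Let $N$ be a bounded stopping time, counted in slots. Put $T=h\,\E N$ and $\|f\|_*^2=\E\int_0^{Nh}|f|^2dt$. Then $\|\pi\|_*=\varepsilon\sqrt T$. The signal $\nu$ in \eqref{eq:io} is $\sigma Z\dot B$ plus a deterministic decaying term. It\^o's formula, applied to the quadratic form of the observability Gramian of $Z$, gives $\|Z\dot B\|_*\le\|Z\|_{\mathcal H_2}\sqrt T$. With $\Lambda'=\sqrt2\Lambda+|V^*|$, we obtain from \eqref{eq:io}, \eqref{eq:gain} and \eqref{eq:cross}
\begin{align*}
\|\tilde V\|_*&\le\big(\varepsilon+\sigma\|Z\|_{\mathcal H_2}\big)\sqrt T+\|Z\|_{\mathcal H_\infty}\|d\|_*+c,\\
\|d\|_*&\le(\bar g+1)\|\tilde V\|_*+\Lambda'\sqrt T+c .
\end{align*}
We choose the gains, then $h$, and then $G_0$.

By \eqref{eq:high}, take $\Omega$ so large that $\eta<1-1/\varkappa$ for every $h$, and that these inequalities give
\begin{equation}\label{eq:ripple}
\|\tilde V\|_*\le\varkappa\varepsilon\sqrt T+c,\qquad\|d\|_*\le\Lambda''\sqrt T+c ,
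\end{equation}
where $\Lambda''=(\bar g+1)\varkappa\varepsilon+\Lambda'$ does not depend on $h$.

The noise term $n_{i,k}=-(\sigma/h)\int\phi_k\,dB_i$ has variance $\sigma^2/h$ and is independent of the earlier slots. By the Cauchy--Schwarz and triangle inequalities,
\[
\Big(\E\sum_{k\le N}r_{i,k}^2\Big)^{1/2}\le\Big(\Lambda''+\frac\sigma{\sqrt h}\Big)\sqrt{\E N}+\frac c{\sqrt h}.
\]
Take $h$ so small that $\Lambda''\sqrt h<(\varkappa-1)\sigma$. Then \eqref{eq:moment} holds with $k_0=0$, $S=\varkappa\sigma/\sqrt h$ and some finite $N_0$.

Finally, take $G_0$ so small that $1-\eta-LG_0/h\ge1/\varkappa$. Theorem~\ref{thm:delay} applies with $b=\varepsilon\theta/\varkappa$ and $\beta=b/S^2$. It gives
\[
D\le hN_0+\varkappa^8\,\frac{2\sigma^2}{\theta^2\mathcal E_0^2}\log\frac2{\alpha h},
\]
which implies the stated delay bound for small $\alpha$. Letting $N$ increase to $\tau_{ij}/h$ in \eqref{eq:ripple} gives $\mathcal E\le\mathcal E_0/\varkappa+c/\sqrt D$. Each increment in \eqref{eq:cusum} is at most $\log2$, so $D\ge h\log_2(1/(\alpha h))$, which tends to infinity. Hence $\mathcal E\le\mathcal E_0$ for small $\alpha$.
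\end{proof}

\begin{thebibliography}{99}
\bibitem{nyberg} M. Nyberg, E. Frisk, Residual generation for fault diagnosis of systems described by linear differential-algebraic equations, IEEE Trans. Autom. Control 51 (2006).
\bibitem{ploeg} C. van der Ploeg, M. Alirezaei, N. van de Wouw, P. Mohajerin Esfahani, Multiple faults estimation in dynamical systems: tractable design and performance bounds, IEEE Trans. Autom. Control 67 (2022).
\bibitem{dong} J. Dong, M. S. Sadabadi, P. Mattsson, A. Teixeira, Distributed multiple fault detection and estimation in DC microgrids with unknown power loads, arXiv:2508.14675 (2025).
\bibitem{campbell} S. L. Campbell, R. Nikoukhah, Auxiliary Signal Design for Failure Detection, Princeton University Press, 2004.
\bibitem{pirani} M. Pirani, M. Hosseinzadeh, J. A. Taylor, B. Sinopoli, Optimal active fault detection in inverter-based grids, arXiv:2209.06760 (2022).
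\bibitem{munster} J. R. M\"unster, M. S. L. Br{\o}ndt, M. Al Ahdab, S. Gres, C. A. N. Biscio, R. Wisniewski, Input design for maximizing statistical detection of parametric faults in linear discrete-time systems, arXiv:2611.36116 (2026).
\bibitem{bhela} S. Bhela, V. Kekatos, S. Veeramachaneni, Smart inverter grid probing for learning loads: Part I, identifiability analysis, arXiv:1806.08834 (2018).
\bibitem{cavraro} G. Cavraro, V. Kekatos, Graph algorithms for topology identification using power grid probing, arXiv:1803.04506 (2018).
\bibitem{yuan} Y. Yuan, S. H. Low, O. Ardakanian, C. J. Tomlin, Inverse power flow problem, arXiv:1610.06631 (2016).
\bibitem{granichin} O. Granichin, Linear regression and filtering under nonstandard assumptions (arbitrary noise), IEEE Trans. Autom. Control 49 (2004).
\bibitem{campi} M. C. Campi, E. Weyer, Non-asymptotic confidence sets for the parameters of linear transfer functions, IEEE Trans. Autom. Control 55 (2010).
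\bibitem{mo} Y. Mo, B. Sinopoli, Secure control against replay attacks, Proc. 47th Allerton Conference, 2009.
\bibitem{kumar} B. Satchidanandan, P. R. Kumar, Dynamic watermarking: active defense of networked cyber-physical systems, Proc. IEEE 105 (2017).
\bibitem{aronow} P. M. Aronow, A general method for detecting interference between units in randomized experiments, Sociol. Methods Res. 41 (2012).
\bibitem{athey} S. Athey, D. Eckles, G. W. Imbens, Exact $p$-values for network interference, J. Amer. Statist. Assoc. 113 (2018).
\bibitem{tucci} M. Tucci, S. Riverso, J. C. Vasquez, J. M. Guerrero, G. Ferrari-Trecate, A decentralized scalable approach to voltage control of DC islanded microgrids, IEEE Trans. Control Syst. Technol. 24 (2016).
\bibitem{page} E. S. Page, Continuous inspection schemes, Biometrika 41 (1954).
\bibitem{shin} J. Shin, A. Ramdas, A. Rinaldo, E-detectors: a nonparametric framework for sequential change detection, New England J. Statist. Data Sci. 2 (2024).
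\bibitem{gk} F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised edition, AMS Chelsea, 2002, Supplement II.
\bibitem{bss} R. Beals, D. H. Sattinger, J. Szmigielski, Multipeakons and the classical moment problem, Adv. Math. 154 (2000).
\bibitem{rm} H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951).
\bibitem{lai} T. L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, IEEE Trans. Inf. Theory 44 (1998).
\bibitem{lehec} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013).
\end{thebibliography}

\end{document}
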